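# A Square-Root Law for the Noise Entropy of a Pulse in the Non-Linear Schrödinger Channel in the Low Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When amplifier noise is weak, the Kerr effect enters the noise entropy of an optical fiber through the determinant of a covariance operator. Kazakopoulos and Moustakas showed that the resulting penalty is non-negative and, for white Gaussian input, attributed its growth to the Gordon–Haus effect. We determine how far their inequality can be improved for an isolated pulse on a link of length $X\to\infty$ with at least two equally spaced amplifiers. The noise is white and is treated to first order. The pulse is a fixed Schwartz function of any size, with simple eigenvalues and no spectral singularities. If its reflection coefficient does not vanish identically, the penalty grows as $\sqrt X$, and we express the coefficient through the scattering data and Coulomb wave functions. The Gordon–Haus effect of $N$ solitons contributes only $2N\log X+O(1)$. Among such pulses, it is therefore the leading effect exactly for pure multi-solitons.

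## I. Introduction

The information carried by a long optical fiber is limited by the noise of its amplifiers and by the way the Kerr non-linearity mixes this noise with the signal. In dimensionless units, a link of length $X$ with $K$ amplifiers is described by the non-linear Schrödinger equation (NLSE)

$$
i\partial_xu+\partial_t^2u+2|u|^2u=i\epsilon\sum_{k=1}^Kw_k(t)\,\delta(x-x_k),\qquad x_k=kL_s,\quad L_s=X/K. \tag{1}
$$

To first order in $\epsilon$, the received noise is Gaussian with a covariance that depends on the signal. Its entropy exceeds that of the linear channel by an amount $\Delta$, which we call the *penalty*. This paper evaluates $\Delta$ on long links.

### A. Summary of Prior Work

Yousefi, Kramer and Kschischang [2] bounded the spectral efficiency of the NLSE channel by that of the linear channel. Terekhov, Reznichenko and Turitsyn [3] expressed the low-noise entropies through determinants and found the first correction in the non-linearity. The dispersionless per-sample channel was solved at low noise in [4].

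Kazakopoulos and Moustakas [1] wrote the noise covariance in terms of scattering data and obtained $\Delta\ge0$ from Minkowski's inequality. They identified two possible sources of a positive penalty. One is the Gordon–Haus effect [5], which acts only on solitons. The other is that each amplifier sees a different Jacobian of the scattering transform. In their simulations of periodic white Gaussian input, the second source was small. They left open the case of inputs with both solitonic and continuous modes. Noise covariances for the continuous modes were studied in [6–8]. To our knowledge, the growth of the full determinant with distance has not been determined for such pulses.

We use the Zakharov–Manakov asymptotics [9], in the rigorous forms of [10, 11]. The Coulomb equation below appears in Banica and Vega's analysis [12] of perturbations of the self-similar solution of the NLSE, together with bounds close to our Lemma 3(a). Removing solitons by a Darboux transformation in order to control perturbations follows [13, 14]. Hilbert–Schmidt conditions on canonical maps go back to Shale [15], and our limit formula is of Kac–Murdock–Szegő type [16].

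### B. Contributions

For a fixed generic pulse (Section II B) with eigenvalues $\xi_n+i\eta_n$ and reflection coefficient $\rho$, we prove that as $X\to\infty$, uniformly in $K\ge2$,

$$
\Delta=(1+o(1))\sqrt X\int\mathcal F_K\!\left(\frac{\log(1+|\rho(\xi)|^2)}{2\pi}\right)d\xi+\sum_{n=1}^N\log\left(1+\zeta_K\eta_n^2\right)+O(1). \tag{2}
$$

Here $\zeta_K=\frac{16}{3}(K^2-1)L_s^2$ is the Gordon–Haus parameter of [1]. The function $\mathcal F_K$ is explicit, and is positive for positive argument.

Thus, unless $\rho\equiv0$, the bound $\Delta\ge0$ can be raised to order $\sqrt X$ and no further. The leading term comes from the second of the two sources above. The pulse need not be weak, and its solitons may have equal velocities.

### C. Paper Outline

Section II describes the model and the facts from scattering theory that we use. Section III defines the penalty. Section IV states and proves the main theorem, and Section V applies it to weak pulses and Gaussian inputs. Section VI discusses its scope. The appendices prove the auxiliary results.

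## II. Model Description and Inverse Scattering Transform

### A. The Linearized Channel

Let the $w_k$ be independent circular white Gaussian noises of unit intensity. From now on $u$ is the noiseless solution of (1) on the line $t\in\mathbb R$. A first-order perturbation $\mathbf v=(v,v^*)^T$ obeys

$$
\partial_x\mathbf v=i\sigma\left(\partial_t^2+\mathcal V[u]\right)\mathbf v,\qquad
\mathcal V[u]=\begin{pmatrix}4|u|^2&2u^2\\2u^{*2}&4|u|^2\end{pmatrix},\quad
\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix}. \tag{3}
$$

Its propagator $\Phi(x,x')$ on $\mathcal H=L^2(\mathbb R;\mathbb C^2)$ is *canonical*: it is invertible and $\Phi^\dagger\sigma\Phi=\sigma$.

Write $\langle f(s)\rangle_K=K^{-1}\sum_{k=1}^Kf(k/K)$ and $\langle f(s)\rangle_\infty=\int_0^1f(s)\,ds$. The received noise has covariance $K\epsilon^2\mathcal M$, where

$$
\mathcal M=\left\langle\Phi(X,sX)\,\Phi(X,sX)^\dagger\right\rangle_K. \tag{4}
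$$

The matrix $\mathcal S$ of [1] is the band-limited version of this covariance, written in scattering variables.

### B. Scattering Data

The Zakharov–Shabat system is

$$
\partial_t\psi=\begin{pmatrix}-i\lambda&u\\-u^*&i\lambda\end{pmatrix}\psi. \tag{5}
$$

For $\operatorname{Im}\lambda\ge0$ it has Jost solutions $e^{-i\lambda t}m^-$ and $e^{i\lambda t}m^+$, where $m^-\to(1,0)^T$ at $-\infty$ and $m^+\to(0,1)^T$ at $+\infty$. The function $a(\lambda)=\det(m^-,m^+)$ is independent of $t$ and $x$.

We call $u$ *generic* if $u(0,\cdot)$ is a Schwartz function, $a$ has no real zeros, and its zeros $\lambda_n=\xi_n+i\eta_n$, $n=1,\dots,N$, in the upper half-plane are simple. We allow $N=0$. The reflection coefficient $\rho$ is then a Schwartz function, and so is

$$
\nu(\xi)=\frac1{2\pi}\log\left(1+|\rho(\xi)|^2\right)=-\frac1\pi\log|a(\xi)|. \tag{6}
$$

We use three known facts.

1. A generic $u$ is obtained by $N$ Darboux transformations (recalled in Appendix C) from a generic solution $u_0$ without eigenvalues. The $n$th transformation multiplies $a(\lambda)$ by $(\lambda-\lambda_n)/(\lambda-\lambda_n^*)$. Hence $u_0$ has the same $\nu$, and the trace formula gives $\|u_0\|_{L^2}^2=2\int\nu\,d\xi$ [14, 17].
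2. The profile $U(x,y)=x^{1/2}e^{-ixy^2/4}u_0(x,xy)$ is bounded on $x\ge1$, $y\in\mathbb R$ [11, Theorem 3.1].
3. For each $y$, $U(x,y)\,x^{-i\nu(-y/4)}$ tends to a limit $\alpha(y)$ as $x\to\infty$, and $2|\alpha(y)|^2=\nu(-y/4)$ [10, Theorem 1.1].

By fact 1, $\|U(x,\cdot)\|_{L^2}=\|\alpha\|_{L^2}$. The convergence in fact 3 therefore also holds in $L^2(dy)$.

Below, constants $c,C>0$ may depend on the pulse but not on $X$ or $K$. Logarithms are natural.

## III. Determinant of the Noise Covariance

### A. Basic Properties

For an operator $Z$, let $Z_d=(Z+\sigma Z\sigma)/2$ and $Z_o=Z-Z_d$ be its diagonal and off-diagonal parts. Denote the trace and Hilbert–Schmidt norms by $\|\cdot\|_1$ and $\|\cdot\|_2$. Let $\mathcal A$ be the set of $Z$ for which $\|Z\|_{\mathcal A}=\|Z_d\|_1+\|Z_o\|_2$ is finite. For such $Z$ put

$$
\tau(Z)=\operatorname{tr}Z_d,\qquad \operatorname{Det}(I+Z)=e^{\tau(Z)}{\det}_2(I+Z),
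$$

where $\det_2(I+Z)=\det[(I+Z)e^{-Z}]$ is the Carleman determinant [18]. The next two lemmas are proved in Appendices A and B.

**Lemma 1.**

(a) $\operatorname{Det}$ is continuous and multiplicative on $I+\mathcal A$. If finite-rank orthogonal projections $\Pi$ commute with $\sigma$ and increase to $I$, the determinant of $\Pi A\Pi$ on the range of $\Pi$ tends to $\operatorname{Det}A$.

(b) Let $S$ be bounded and invertible, with $\|S_o\|_2<\infty$ and $R=S^\dagger\sigma S-\sigma$ of finite rank. Then

$$
S^\dagger S-I=2S_o^\dagger S_o+S_d^\dagger S_o+S_o^\dagger S_d+\sigma R_d\in\mathcal A, \tag{7}
$$

and $\operatorname{Det}(SAS^\dagger)=\operatorname{Det}A\,\operatorname{Det}(S^\dagger S)$ for $A\in I+\mathcal A$. If $R=0$, then $\operatorname{Det}(S^\dagger S)=1$.

**Lemma 2.** Let $h>0$, and let $\Psi$ be the propagator of $\partial_r\Psi=i\sigma(h^2\partial_y^2+V(r,y))\Psi$ over an interval of length at most $C_0$. Suppose that the matrix $V$ is Hermitian, $|V|\le C_0$, and $\|V_{12}(r,\cdot)\|_{L^2}\le C_0$. Then $\|\Psi^{\pm1}\|\le C$ and $\|\Psi_o\|_2\le Ch^{-1/2}$, where $C$ depends only on $C_0$.

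### B. The Penalty

Lemma 2 with $h=1$, together with (7) for $S=\Phi^\dagger$, shows that $\mathcal M\in I+\mathcal A$. We define

$$
\Delta=\tfrac12\log\operatorname{Det}\mathcal M. \tag{8}
$$

Suppose the receiver records the first $M$ coefficients of the field in any orthonormal basis. By Lemma 1(a), their noise entropy is $M\log(\pi eK\epsilon^2)+\Delta+o(1)$ as $M\to\infty$. Each term in (4) has unit determinant, so concavity of $\log\det$ gives $\Delta\ge0$. This is the inequality behind the Shannon bound in [1].

The penalty is also a loss of information. In the linearized channel, add to the input pulse white Gaussian data of intensity $K\epsilon^2\,\mathrm{SNR}$. Let $I_M$ be the mutual information between the data and the $M$ coefficients. The output covariance is $K\epsilon^2[\mathrm{SNR}\,\Phi(X,0)\Phi(X,0)^\dagger+\mathcal M]$, so Lemma 1 gives

$$
\lim_{\mathrm{SNR}\to\infty}\ \lim_{M\to\infty}\left[M\log(1+\mathrm{SNR})-I_M\right]=\Delta. \tag{9}
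$$

## IV. The Penalty from the Scattering Data

Consider the Coulomb wave equation with zero angular momentum,

$$
f''+\left(1-\frac{2\nu}z\right)f=0,\qquad z>0. \tag{10}
$$

Let $T_\nu(z,z')$ be the real matrix of determinant one that sends $(f,f')^T$ at $z'$ to $(f,f')^T$ at $z$. Its entries are bilinear in the regular and irregular Coulomb wave functions and their derivatives. For $1\le K\le\infty$ define

$$
\mathcal F_K(\nu)=\frac1\pi\int_{-\infty}^\infty\log\det\left\langle T_\nu(q^2,q^2/s)\,T_\nu(q^2,q^2/s)^T\right\rangle_K\,dq. \tag{11}
$$

Let $\mathcal F_K^\delta$ be the same expression with $s$ replaced by $\max(s,\delta)$. Appendix D proves the following.

**Lemma 3.**

(a) For $\nu$ in a bounded subset of $[0,\infty)$, the integrands of $\mathcal F_K$ and $\mathcal F^\delta_K$ lie between $0$ and $C\nu\log(1+q^{-2})$. They converge pointwise to that of $\mathcal F_\infty$ as $K\to\infty$, and to that of $\mathcal F_K$ as $\delta\to0$, respectively.

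(b) $\mathcal F_K(\nu)>0$ for $\nu>0$ and $2\le K\le\infty$.

(c) $\mathcal F_\infty(\nu)/\nu^2\to8\sqrt\pi/15$ as $\nu\to0$.

Let $\Delta_{\rm rad}$ be the penalty of the continuous spectrum alone, that is, of the noise that remains after the solitons are removed from the received field. It is defined precisely below (16).

**Theorem.** Let $u$ be generic. Uniformly in $X$ and $K$,

$$
\Delta=\Delta_{\rm rad}+\sum_{n=1}^N\log\left(1+\zeta_K\eta_n^2\right)+O(1). \tag{12}
$$

As $X\to\infty$, uniformly in $K$,

$$
\Delta_{\rm rad}=\sqrt X\int_{-\infty}^\infty\mathcal F_K(\nu(\xi))\,d\xi+o(\sqrt X). \tag{13}
$$

If $\rho\equiv0$, then $\Delta_{\rm rad}=O(1)$.

If $\rho\not\equiv0$, Lemma 3 shows that the integral in (13) is positive for each $K\ge2$ and has a positive limit as $K\to\infty$. This gives (2) and the following dichotomy.

**Corollary.** Let $u$ be generic and $K\ge2$. For all large $X$, we have $\Delta=2N\log X+O(1)$ if $\rho\equiv0$, and $c\sqrt X\le\Delta\le C\sqrt X$ otherwise.

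We prove the theorem in three steps.

### A. Separation of the Solitons

Let $\Phi_0$ be the propagator (3) for $u_0$. Describe the variation of the $n$th soliton by $\delta\lambda_n$ and $\delta\kappa_n$, where $\kappa_n$ is its logarithmic norming constant in the frame moving with it. These variations and their conjugates form the space $\mathbb C^{4N}$. We let $\sigma$ be $+1$ on the former and $-1$ on the latter. The Gordon–Haus effect is the shear

$$
\Gamma(x):\ (\delta\lambda_n,\delta\kappa_n)\mapsto(\delta\lambda_n,\ \delta\kappa_n-8\eta_nx\,\delta\lambda_n).
$$

**Proposition 1.** There are invertible operators $J_x:\mathcal H\oplus\mathbb C^{4N}\to\mathcal H$ such that

$$
\Phi(x,x')J_{x'}=J_x\left[\Phi_0(x,x')\oplus\Gamma(x-x')\right]. \tag{14}
$$

The norms $\|J_x^{\pm1}\|$ and $\|(J_x)_o\|_2$, and the rank of $J_x^\dagger\sigma J_x-\sigma$, are bounded uniformly in $x$.

The proof is in Appendix C, where $J_x$ is the Jacobian of the Darboux transformations.

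Put $\hat G_x=(J_x^\dagger J_x)^{-1}$, and let $G_x$ be its $\mathcal H$ block. By (7) and the identity $(I+Z)^{-1}=I-Z+Z^2(I+Z)^{-1}$, both operators satisfy

$$
cI\le G\le CI,\qquad\|G-I\|_{\mathcal A}\le C. \tag{15}
$$

Any such $G$ has $\log\operatorname{Det}G=O(1)$. With $B_s=\Phi_0(X,sX)\oplus\Gamma(X-sX)$, equation (14) gives $\mathcal M=J_X\hat{\mathcal M}J_X^\dagger$, where $\hat{\mathcal M}=\langle B_s\hat G_{sX}B_s^\dagger\rangle_K$. The $\mathcal H$ block of $\hat{\mathcal M}$ is

$$
\mathcal M_{\rm rad}=\left\langle\Phi_0(X,sX)\,G_{sX}\,\Phi_0(X,sX)^\dagger\right\rangle_K, \tag{16}
$$

and we define $\Delta_{\rm rad}=\frac12\log\operatorname{Det}\mathcal M_{\rm rad}$.

Let $\Xi$ be the $4N\times4N$ Schur complement of $\mathcal M_{\rm rad}$ in $\hat{\mathcal M}$. Lemma 1 and block factorization give

$$
\Delta=\Delta_{\rm rad}+\tfrac12\log\det\Xi+O(1).
$$

By (15), $\hat{\mathcal M}$ lies between $c$ and $C$ times the block-diagonal operator $\langle B_sB_s^\dagger\rangle_K$. Schur complements are monotone, so $c\langle\Gamma\Gamma^\dagger\rangle_K\le\Xi\le C\langle\Gamma\Gamma^\dagger\rangle_K$.

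For each soliton, $\langle\Gamma\Gamma^\dagger\rangle_K$ has two $2\times2$ blocks. Each has determinant

$$
1+64\eta_n^2X^2\left(\langle s^2\rangle_K-\langle s\rangle_K^2\right)=1+\zeta_K\eta_n^2.
$$

This proves (12). If the Gordon–Haus effect is switched off by setting $\Gamma=I$, the same argument yields $\Delta_{\rm rad}+O(1)$.

If $\rho\equiv0$, then $u_0=0$ and $\Phi_0$ is diagonal and unitary. In that case $\mathcal M_{\rm rad}$ itself satisfies (15), so $\Delta_{\rm rad}=O(1)$.

### B. Amplifiers Far from the Transmitter

Make the unitary substitution $v=x^{-1/2}e^{it^2/4x}w$, with $y=t/x$. Put $r=-X/x$ and $h=X^{-1/2}$. Equation (3) for $u_0$ becomes

$$
\partial_r\mathbf w=i\sigma\left(h^2\partial_y^2+|r|^{-1}\mathcal V[U]\right)\mathbf w. \tag{17}
$$

For $x\ge1$, $U$ is bounded in $L^2\cap L^\infty$. Lemma 2, applied with $X$ replaced by $x$, therefore gives

$$
\|\Phi_0(x,x')^{\pm1}\|\le C_\delta,\qquad\|\Phi_0(x,x')_o\|_2\le C_\delta\,x^{1/4},\qquad\max(1,\delta x)\le x'\le x. \tag{18}
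$$

For $0\le x'\le x\le2$, these norms are bounded by Lemma 2 applied directly to (3).

Let $P(x)=\Phi_0(X,x)\Phi_0(X,x)^\dagger$ and $\mathcal M^\delta=\langle P(\max(s,\delta)X)\rangle_K$. Appendix B proves the following limit formula.

**Proposition 2.** Fix $0<\delta<1$. If $X\to\infty$ and $K\to K_*\in\mathbb N\cup\{\infty\}$, then

$$
\frac{\log\operatorname{Det}\mathcal M^\delta}{2\sqrt X}\to\int\mathcal F^\delta_{K_*}(\nu(\xi))\,d\xi.
$$

### C. Amplifiers Near the Transmitter

The constants in (18) grow as $\delta\to0$, so the early amplifiers need a separate estimate. We claim that for $\delta=2^{-l}$ and $\delta X>2$,

$$
\left|\log\operatorname{Det}\mathcal M_{\rm rad}-\log\operatorname{Det}\mathcal M^\delta\right|\le C\delta^{1/4}X^{1/2}+C_\delta X^{1/4}, \tag{19}
$$

with $C$ independent of $\delta$.

We use the triangle inequality for the Riemannian distance between positive matrices [19, Chapter 6]:

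$$
\|\log(SAS^\dagger)\|_2\le\|\log A\|_2+\|\log(S^\dagger S)\|_2. \tag{20}
$$

Polar decomposition and finite-rank approximation extend it to bounded invertible operators for which the right side is finite.

**Lemma 4.** Let $A\in I+\mathcal A$ and $D\in\mathcal A$ be self-adjoint, with $A\ge mI$, $0<m\le1$, and $cI\le I+D\le CI$. Then, with $C'$ depending only on $c$ and $C$,

$$
\|\log(A+mD)\|_2\le\|\log A\|_2+C'\|D\|_2,
$$

$$
\left|\log\frac{\operatorname{Det}(A+mD)}{\operatorname{Det}A}\right|\le\|D_d\|_1+\|\log A\|_2\|D\|_2+C'\|D\|_2^2.
$$

*Proof.* We may assume $c\le1\le C$. Let $W=mA^{-1}\le I$ and $E=W^{1/2}DW^{1/2}$. Then $cI\le I+E\le CI$ and $\|E\|_2\le\|D\|_2$. Since $A+mD=A^{1/2}(I+E)A^{1/2}$, the first bound follows from (20).

The logarithm in the second bound equals $\tau(WD)+\log\det_2(I+E)$, and the last term is $O(\|E\|_2^2)$. Moreover, $\tau(WD)=\operatorname{tr}W_dD_d+\operatorname{tr}W_oD_o$. Finally, $|m/b-m|\le|\log b|$ for $b\ge m$, so $\|W_o\|_2\le\|W-mI\|_2\le\|\log A\|_2$. ∎

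To prove (19), we start with all amplifiers at the receiver and move them to their true positions one dyadic scale at a time. Let $X_j=2^{-j}X$, and let $n$ be the first index with $X_n\le2$. Let $m_j$ be the fraction of amplifiers with $x_k\le X_j$. For $0\le j\le n$ put

$$
\mathcal M_j=m_jP(X_j)+\frac1K\sum_{x_k>X_j}\Phi_0(X,x_k)G_{x_k}\Phi_0(X,x_k)^\dagger,
$$

and put $\mathcal M_{n+1}=\mathcal M_{\rm rad}$. Then $\mathcal M_0=I$ and

$$
\mathcal M_{j+1}-\mathcal M_j=m_j\,\Phi_0(X,X_j)D_j\Phi_0(X,X_j)^\dagger.
$$

Here $I+D_j$ is a convex combination of operators $\Phi_0(X_j,x)G\,\Phi_0(X_j,x)^\dagger$ with $G\in\{I,G_x\}$. The point $x$ lies in $[X_j/2,X_j]$ for $j<n$, and in $[0,X_n]$ for $j=n$. If $m_j=0$, we take $D_j=0$. By (7), (15) and (18),

$$
cI\le I+D_j\le CI,\qquad\|D_j\|_2\le CX_j^{1/4},\qquad\|(D_j)_d\|_1\le CX_j^{1/2}.
$$

Let $A_j=\Phi_0(X_j,X)\mathcal M_j\Phi_0(X_j,X)^\dagger$, so that $A_j\ge m_jI$. For $j<n$,

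$$
A_{j+1}=\Phi_0(X_{j+1},X_j)\,(A_j+m_jD_j)\,\Phi_0(X_{j+1},X_j)^\dagger.
$$

By (20) and Lemma 4, $\|\log A_j\|_2$ increases by at most $CX_j^{1/4}$ at step $j$. It is therefore at most $CX^{1/4}$ for all $j$. Lemmas 1 and 4 now give

$$
\left|\log\operatorname{Det}\mathcal M_{j+1}-\log\operatorname{Det}\mathcal M_j\right|\le CX^{1/4}X_j^{1/4}.
$$

Summing over $j\ge l$ produces the first term of (19).

It remains to compare $\mathcal M_l$ with $\mathcal M^\delta$. By (15) and (18), their difference $E$ satisfies $\|E\|_2\le C_\delta$ and $\|E_d\|_1\le C_\delta X^{1/4}$. Every $A$ on the segment joining them has $\|A^{-1}\|\le C_\delta$ and $\|A^{-1}-I\|_2\le C_\delta X^{1/4}$. The derivative of $\log\operatorname{Det}$ along the segment is $\tau(A^{-1}E)$, whose modulus is thus at most $C_\delta X^{1/4}$. This proves (19).

Every sequence of links with $X\to\infty$ has a subsequence on which $K\to K_*\le\infty$. On such a subsequence, combine (19) with Proposition 2 and let $\delta\to0$. Lemma 3(a) and dominated convergence then give (13). This completes the proof of the theorem. ∎

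## V. Weak Pulses and Gaussian Inputs

Keep the amplifier spacing fixed, so that $K\to\infty$ with $X$. For generic pulses with $\rho\not\equiv0$, Lemma 3(c) gives

$$
\lim_{X\to\infty}\frac\Delta{\sqrt X}=\frac{2+o(1)}{15\pi^{3/2}}\int|\rho(\xi)|^4d\xi\qquad\text{as }\|\rho\|_{L^\infty}\to0. \tag{21}
$$

The eigenvalues do not appear in this coefficient. An arbitrarily small amount of radiation eventually outweighs the Gordon–Haus contribution of any fixed number of solitons.

Next let $u(0,t)=\sum_jg_jp_j(t)$, with finitely many linearly independent Schwartz pulse shapes $p_j$ and independent non-degenerate complex Gaussian symbols $g_j$. With positive probability, $0<\|u(0,\cdot)\|_{L^1}<1$. On this event the Neumann series gives $|a-1|\le\cosh1-1<1$ in the closed upper half-plane. The pulse is then generic with $N=0$, and $\rho\not\equiv0$ by the trace formula.

Since $\Delta\ge0$ for every pulse, Fatou's lemma gives, for $K\ge2$,

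$$
\liminf_{X\to\infty}X^{-1/2}\,\mathbb E[\Delta]>0.
$$

The mean penalty of such an input therefore has no upper bound logarithmic in the distance, at any non-zero power.

## VI. Discussion and Outlook

The exponent $1/2$ has a simple interpretation. The intensity of a dispersing pulse decays as $1/x$, so the pulse acquires the same non-linear phase over every doubling of the distance. It keeps squeezing the noise within a frequency offset of order $x^{-1/2}$ from its local frequency. Since its duration is of order $x$, about $\sqrt x$ modes are affected. A soliton shears the noise much more strongly, but only in two pairs of real coordinates.

The order of limits matters. We linearize in $\epsilon$ first, place no restriction on the bandwidth or the observation time, and then let $X\to\infty$ with the pulse fixed. The quantity $\Delta$ is a total number of nats per pulse. The theorem thus does not determine the spectral efficiency of stationary inputs, and it does not contradict the simulations of [1], whose periodic signal cannot spread. Also, (9) uses data in all modes. For data confined to a subspace, $\Delta$ is still the excess noise entropy, but the mutual information involves a block of the inverse covariance [3].

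It remains open to describe the crossover in which the pulse duration grows with $X$, and to treat multiple eigenvalues and spectral singularities.

## Appendix A: Proof of Lemma 1

The determinant $\det_2$ is continuous in the Hilbert–Schmidt norm and satisfies [18]

$$
{\det}_2[(I+Z)(I+Z')]={\det}_2(I+Z)\,{\det}_2(I+Z')\,e^{-\operatorname{tr}ZZ'}.
$$

Since $\tau(ZZ')=\operatorname{tr}ZZ'$, $\operatorname{Det}$ is multiplicative. Also, $\Pi Z\Pi\to Z$ in Hilbert–Schmidt norm, and $\operatorname{tr}\Pi Z\Pi=\operatorname{tr}\Pi Z_d\Pi\to\tau(Z)$. This proves (a).

The diagonal part of $S^\dagger\sigma S=\sigma+R$ reads $S_d^\dagger S_d-S_o^\dagger S_o=I+\sigma R_d$, which gives (7). Let $\tilde S=\sigma S\sigma$. Both $S-\tilde S$ and $S^{-1}-\tilde S^{-1}$ are Hilbert–Schmidt. For $Z\in\mathcal A$,

$$
2(SZS^{-1})_d=2\tilde SZ_d\tilde S^{-1}+(S-\tilde S)ZS^{-1}+\tilde SZ(S^{-1}-\tilde S^{-1}).
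$$

The last two terms are trace class, and their traces cancel by cyclicity. Hence $\operatorname{Det}$ is invariant under conjugation by $S$. The product formula follows from $SAS^\dagger=S(AS^\dagger S)S^{-1}$.

If $R=0$, then $(S^\dagger S)^{-1}=\sigma S^\dagger S\sigma$. The positive number $\operatorname{Det}(S^\dagger S)$ then equals its own inverse. ∎

## Appendix B: Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* Let the interval start at $r_0$. Put

$$
E(r)=e^{i\sigma(r-r_0)h^2\partial_y^2},\qquad H=E^{-1}i\sigma VE,\qquad Y=E^{-1}\Psi.
$$

Then $Y'=HY$, so $Y^{\pm1}$ and $Y'$ are bounded. Let $Z(r)=\int_{r_0}^rH_o\,dr'$. In Fourier variables, $Z_{12}$ has the kernel

$$
\frac i{2\pi}\int_{r_0}^re^{i(r'-r_0)h^2(p^2+p'^2)}\,\hat V_{12}(r',p-p')\,dr'. \tag{B1}
$$

With $k=p-p'$ and $q=h(p+p')/2$, we have $h^2(p^2+p'^2)=2q^2+h^2k^2/2$ and $dp\,dp'=dk\,dq/h$.

Any $\phi$ supported in the interval satisfies $\int|\hat\phi(-2q^2)|^2dq\le C\|\phi\|_{L^2}^2$. This follows from Cauchy–Schwarz for $|q|\le1$ and from Plancherel's theorem for $|q|>1$. Applying it for each $k$, and likewise to $Z_{21}$, gives

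$$
h\|Z(r)\|_2^2\le C\iint|V_{12}|^2\,dr'\,dy. \tag{B2}
$$

Let $Y^0$ be the unitary propagator generated by $H_d$. We integrate by parts in Duhamel's formula for $Y_o'=H_dY_o+H_oY_d$, as is usual in external-field problems [20]. This gives

$$
Y_o(r)=Z(r)Y_d(r)+\int_{r_0}^rY^0(r,r')\left(H_dZY_d-ZY_d'\right)(r')\,dr'. \tag{B3}
$$

The lemma follows from (B2) and (B3). ∎

*Proof of Proposition 2.*

**Symbols.** Let $\vartheta(y)=\nu(-y/4)\log X$ and $\hat q=-ih\partial_y$. For a $2\times2$ matrix function $b\in L^2(dy\,dq)$, put

$$
\operatorname{Op}(b)=e^{i\sigma\vartheta}\,b(y,\hat q)\,e^{-i\sigma\vartheta},
$$

where in $b(y,\hat q)$ the functions of $\hat q$ act first. Plancherel's theorem gives

$$
h\operatorname{tr}\left[\operatorname{Op}(b)^\dagger\operatorname{Op}(b')\right]=\frac1{2\pi}\iint\operatorname{tr}(b^\dagger b')\,dy\,dq. \tag{B4}
$$

Write $B\approx b$ if $h\|B-\operatorname{Op}(b)\|_2^2\to0$. Say that a uniformly bounded sequence $Q$ *acts as* a bounded function $e(y,q)$ if $B\approx b$ implies $QB\approx eb$ and $BQ\approx be$. By density, it suffices to test this on constant matrices times $f(y)g(q)$ with $f,g\in C_c^\infty$.

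For $f,g\in L^2$ and a fixed integer $j$, let $f_h=e^{ij\vartheta}f$. Computing the kernel of the commutator gives

$$
h\left\|[g(\hat q),f_h]\right\|_2^2=\int|\check g(z)|^2\,\|f_h(\cdot+hz)-f_h\|_{L^2}^2\,dz\to0, \tag{B5}
$$

because $h\|\vartheta'\|_{L^\infty}\to0$. Using (B5) to reorder the factors in the test symbols, we obtain three rules.

- If $B\approx b$, then $B^\dagger\approx b^\dagger$.
- A bounded diagonal multiplier $e(\hat q)$ acts as $e(q)$.
- If $e_h(y)$ is uniformly bounded and tends to $e(y)$ in $L^2$, then $e^{i\sigma\vartheta}e_he^{-i\sigma\vartheta}$ acts as $e$.

The relation "acts as" is preserved by sums, products, uniformly convergent series and bounded integrals over $r$.

**One amplifier.** Let its position be $s_hX$, with $s_h\in[\delta,1]$ and $s_h\to s$. Let $\Psi$ be the propagator of (17) on $[-1/\delta,-1]$, with the potential set to zero for $r<-1/s_h$. Free propagation is unitary, so $\Psi\Psi^\dagger$ is $P(s_hX)$ in the variable $y$.

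By facts 2 and 3, for almost every $r$ the conjugated potential $e^{-i\sigma\vartheta}Ve^{i\sigma\vartheta}$ converges boundedly and in $L^2(dy)$ to

$$
V^\infty=\mathbf 1_{r>-1/s}\,|r|^{-1}\,\mathcal V\!\left[\alpha(y)|r|^{-i\nu(-y/4)}\right].
$$

Let $\Psi^\infty(y,q)$ be the propagator of the matrix equation $\partial_r\Psi^\infty=i\sigma(-q^2+V^\infty)\Psi^\infty$. By the three rules and the Dyson series, $H$, $Y$, $Y'$, $Y^0$ and their adjoints act as their counterparts for this equation.

We next show that $Z\approx Z^\infty$, its counterpart. By (B2) and density, it suffices to take $V_{12}=\mathbf 1_{[r_1,r_2]}(r)f_h(y)$, where $f_h=e^{2i\vartheta}f$ and $f\in C_c^\infty$. The kernel (B1) is then

$$
\frac i{2\pi}\hat f_h(p-p')\,\chi(h^2p^2+h^2p'^2),
$$

with $\chi$ continuous and $|\chi(z)|\le C/(1+|z|)$. Therefore

$$
h\left\|Z_{12}-if_h\chi(2\hat q^2)\right\|_2^2=\frac1{4\pi^2}\int|\hat f_h(k)|^2\int\left|\chi\big((q+hk)^2+q^2\big)-\chi(2q^2)\right|^2dq\,dk.
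$$

The inner integral is bounded and tends to zero as $hk\to0$. Since $h\|f_h'\|_{L^2}\to0$, the whole expression tends to zero. Together with (B5), and the same argument for $Z_{21}$, this gives $Z\approx Z^\infty$.

Formula (B3) also holds for the matrix equation, so $\Psi_o\approx\Psi_o^\infty$. By (7) and (B4), with $b=\Psi^\infty\Psi^{\infty\dagger}-I$,

$$
\Psi\Psi^\dagger-I\approx b,\qquad h\,\tau(\Psi\Psi^\dagger-I)=2h\|\Psi_o\|_2^2\to\frac1{2\pi}\iint\operatorname{tr}b\,dy\,dq. \tag{B6}
$$

**Averaging.** We have $\langle f(s)\rangle_K=\int_0^1f(\lceil K\theta\rceil/K)\,d\theta$, and $\lceil K\theta\rceil/K$ converges for each $\theta$. By dominated convergence, (B6) extends to $B=\mathcal M^\delta-I$ with the averaged symbol $\bar b$. In the same way, $B$ acts as $\bar b$.

The spectra of $B$ and $\bar b$ lie in a fixed compact subset of $(-1,\infty)$. Let $g(z)=[\log(1+z)-z]/z^2$. Polynomial approximation shows that $g(B)$ acts as $g(\bar b)$. Thus, by (B4),

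$$
h\log\operatorname{Det}\mathcal M^\delta=h\,\tau(B)+h\operatorname{tr}[Bg(B)B]\to\frac1{2\pi}\iint\log\det(I+\bar b)\,dy\,dq. \tag{B7}
$$

Finally, substitute $w=e^{i\arg\alpha}|r|^{-i\nu}(f_1+if_2)$ in the matrix equation. Since $2|\alpha|^2=\nu$,

$$
\partial_rf_1=q^2f_2,\qquad\partial_rf_2=\left(-q^2+2\nu/|r|\right)f_1.
$$

With $z=q^2|r|$, this is (10) for $(f,f')=(f_1,-f_2)$, running from $z=q^2/s$ to $z=q^2$. Hence $\Psi^\infty\Psi^{\infty\dagger}$ is conjugate to $T_\nu T_\nu^T$ by a unitary matrix independent of $s$. Substituting $y=-4\xi$ in (B7) proves the proposition. ∎

## Appendix C: Proof of Proposition 1

All the stated properties persist under composition, so we treat one Darboux transformation. In this appendix $u$ is the solution before the transformation and $\tilde u$ the solution after it. The new eigenvalue is $\lambda=\xi+i\eta$. Since the eigenvalues are simple, the coefficient $a$ of $u$ satisfies $a(\lambda)\ne0$.

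The transformation is

$$
\tilde u=u+4\eta\,n_1n_2^*,\qquad n=\psi/|\psi|,\qquad\psi=e^{-i\lambda(t-t_*)}m^-+e^{\kappa+i\lambda(t-t_*)}m^+, \tag{C1}
$$

where $\kappa=\kappa_0+4i\lambda^2x+2i\lambda t_*$ and $\kappa_0$ is a constant. The choice of $t_*$ only rescales $\psi$. We take $t_*=\operatorname{Re}\kappa_0/(2\eta)-4\xi x$, so that $\operatorname{Re}\kappa=0$.

Let $J_x:(v,\delta\lambda,\delta\kappa)\mapsto\tilde v$ be the derivative of (C1) with $t_*$ held fixed. Along a family of solutions,

$$
\delta\kappa=\delta\kappa_0+(8i\lambda x+2it_*)\,\delta\lambda,
$$

whose derivative in $x$ is $-8\eta\,\delta\lambda$. This gives (14) for Schwartz perturbations, and the bounds below extend it to all perturbations. We now fix $x$ and translate $t$ so that $t_*=0$.

**Bounds on $\psi$.** Equation (5) gives

$$
m_1^-(t)=1+\int_{-\infty}^tu\,m_2^-\,dt',\qquad m_2^-(t)=-\int_{-\infty}^te^{2i\lambda(t-t')}u^*m_1^-\,dt'.
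$$

Iteration yields $|m_1^-|\le\exp(\|u\|_{L^2}^2/2\eta)$, and then a bound on $m_2^-$ in $L^2\cap L^\infty$. The same holds for $m^+$ with the components exchanged. The series are analytic in $(u,u^*,\lambda)$ regarded as independent variables. Cauchy's estimate therefore gives $|\delta m^\pm(0)|\le C(\|v\|_{L^2}+|\delta\lambda|)$.

Both $\|u\|_{L^2}$ and $\det(m^-,m^+)=a(\lambda)\neq0$ are conserved. Hence, uniformly in $x$,

$$
ce^{\eta|t|}\le|\psi|\le Ce^{\eta|t|},\qquad\|n_2\|_{L^2(0,\infty)}+\|n_1\|_{L^2(-\infty,0)}\le C. \tag{C2}
$$

**Bounds on $J_x$.** Put $\omega=\det(\psi,\delta\psi)/|\psi|^2$. Differentiating (C1) and (5) gives

$$
\tilde v=v+4\eta\left(\omega^*n_1^2-\omega\,n_2^{*2}\right)+4\,\delta\eta\,n_1n_2^*, \tag{C3}
$$

$$
\partial_t\left(|\psi|^2\omega\right)=|\psi|^2\left(-v^*n_1^2-v\,n_2^2+2i\,\delta\lambda\,n_1n_2\right). \tag{C4}
$$

At $t=0$, $|\psi|^2\omega$ equals $e^\kappa a(\lambda)\,\delta\kappa$ plus a bounded real-linear functional of $(v,\delta\lambda)$. Integrating (C4) outward from $0$ produces kernels bounded by $Ce^{-2\eta|t-t'|}$. Thus $\omega$ is bounded in $H^1$, and $J_x$ is bounded.

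Up to bounded terms of bounded rank, the coefficient of $v^*(t')$ in $\tilde v(t)$ is supported where $t'$ lies between $0$ and $t$. There it is bounded by

$$
Ce^{-2\eta|t-t'|}\left(|n_1(t)n_2(t')|^2+|n_2(t)n_1(t')|^2\right).
$$

By (C2), this kernel is bounded in $L^2(dt\,dt')$. Hence $\|(J_x)_o\|_2\le C$.

**The canonical form.** We have $\partial_t\log|\psi|^2=2\eta(|n_1|^2-|n_2|^2)$. For two variations with $\delta\lambda=0$, substitution of (C3) and (C4) gives

$$
\operatorname{Im}(\tilde v_1^*\tilde v_2)=\operatorname{Im}(v_1^*v_2)+4\eta\,\partial_t\operatorname{Im}(\omega_1^*\omega_2).
$$

The last term integrates to zero. The $\mathcal H$ block of $J_x^\dagger\sigma J_x-\sigma$ therefore vanishes, and the rank of this operator is at most $8$.

**The inverse.** Eliminating $v$ with (C3) turns (C4) into the equivalent equation

$$
\partial_t\left(|\psi|^{-2}\omega\right)=|\psi|^{-2}\left(-\tilde v^*n_1^2-\tilde v\,n_2^2+2i\,\delta\lambda^*\,n_1n_2\right). \tag{C5}
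$$

Given $\tilde v\in L^2$, equation (C5) has a solution $\omega\in H^1$ exactly when its right side integrates to zero. That solution is unique. It is found by integrating inward from $\pm\infty$, again with kernels bounded by $Ce^{-2\eta|t-t'|}$.

To evaluate the solvability condition, let $\phi=e^{i\lambda t}m^+$. Equation (5) gives

$$
\partial_t\frac{\psi^\dagger\phi}{|\psi|^2}=-4\eta\,a(\lambda)\,\frac{(n_1n_2)^*}{|\psi|^2}.
$$

The quotient on the left tends to $0$ at $+\infty$ and to $e^{-\kappa}$ at $-\infty$. Hence

$$
\left|\int|\psi|^{-2}n_1n_2\,dt\right|=\frac1{4\eta|a(\lambda)|},
$$

independently of $x$. The solvability condition thus determines $\delta\lambda$, with $|\delta\lambda|\le C\|\tilde v\|_{L^2}$. Then (C5) determines $\omega$, (C3) determines $v$, and $\omega(0)$ determines $\delta\kappa$, all with uniform bounds. So $J_x$ is invertible and $\|J_x^{-1}\|\le C$. ∎

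## Appendix D: Proof of Lemma 3

(a) Let $0\le\nu\le\nu_1$ and $z_1=1+4\nu_1$. Every non-zero real solution of (10) satisfies $|\partial_z\log(f^2+f'^2)|\le2\nu/z$.

For $z\ge z_1$, consider $e=f'^2+(1-2\nu/z)f^2$. It satisfies $0\le e'\le4\nu e/z^2$ and $1-2\nu/z\le e/(f^2+f'^2)\le1$. Using the first estimate below $z_1$ and the second above it gives

$$
\log\|T_\nu(z,z')\|\le C\nu\log(1+1/z)\qquad\text{for all }z'\ge z. \tag{D1}
$$

This proves the upper bound and, by dominated convergence in $s$, the two limits. The lower bound is concavity of $\log\det$.

(b) By strict concavity, the integrand vanishes only if $T_\nu T_\nu^T$ is the same for all $s$ in the average. It equals $I$ at $s=1$. For fixed $s<1$,

$$
T_\nu(q^2,q^2/s)\to\begin{pmatrix}1&0\\2\nu\log s&1\end{pmatrix}\qquad\text{as }q\to0,
$$

and this limit is not orthogonal. So the integrand is positive for small $q\neq0$. For $K=\infty$ we also use continuity in $s$.

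(c) In the variable $w=f_1+if_2$ of Appendix B, the equation is $\partial_rw=-iq^2w+i\nu(w+w^*)/|r|$. Write its propagator as $w\mapsto Aw+Bw^*$. The determinant in (11) is

$$
\left(1+2\langle|B|^2\rangle\right)^2-4|\langle AB\rangle|^2.
$$

To first order in $\nu$, $AB=i\nu e^{2iq^2}\beta(s)$, where $\beta(s)=\int_s^1e^{-2iq^2/s'}ds'/s'$. The integrand divided by $\nu^2$ therefore tends to $4(\langle|\beta|^2\rangle-|\langle\beta\rangle|^2)$.

We may pass to the limit under the integral. Indeed, the integrand is at most

$$
\operatorname{tr}\langle T_\nu T_\nu^T-I\rangle=\left\langle(\|T_\nu\|-\|T_\nu\|^{-1})^2\right\rangle.
$$

By (D1) this is at most $C\nu^2(1+q^{-2})^{C\nu}\log^2(1+q^{-2})$, which gives an integrable majorant for small $\nu$.

For $s$ uniform on $[0,1]$, the indicators of $s<s_1$ and $s<s_2$ have covariance $\min(s_1,s_2)-s_1s_2$. Also $\int\cos(2q^2k)\,dq=\frac12\sqrt{\pi/|k|}$, and the truncated integrals are bounded by $C|k|^{-1/2}$. Hence

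$$
\lim_{\nu\to0}\frac{\mathcal F_\infty(\nu)}{\nu^2}=\frac2{\sqrt\pi}\int_0^1\!\!\int_0^1\frac{\min(s_1,s_2)-s_1s_2}{\sqrt{s_1s_2|s_1-s_2|}}\,ds_1ds_2=\frac2{\sqrt\pi}\cdot\frac{4\pi}{15}=\frac{8\sqrt\pi}{15}.\qquad∎
$$
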